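\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\HTA{\mathit{HTA}}
\def\HTC{\mathit{HT}_{\#}}
\def\HTN{\mathit{HTN}}
\def\HTW{\mathit{HTW}}
\def\Std{\mathit{Std}}
\def\Defs{\mathit{Defs}}
\def\co{\mathit{count}}
\def\atl{\mathit{Atleast}}
\def\atm{\mathit{Atmost}}
\def\st{\mathit{Start}}
\def\idx{\mathit{idx}}
\def\val{\mathit{val}}
\def\num{\overline}
\def\ar{\leftarrow}
\def\lrar{\leftrightarrow}
\def\sq{\sqsubseteq}
\def\emb{\trianglelefteq}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\LL{\mathbf{L}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\vv{\mathbf{v}}
\def\bt{\mathbf{t}}
\def\pair#1#2{\langle #1,#2\rangle}

\title{Finite Proofs of Strong Equivalence\\ for Logic Programs with Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

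\begin{document}
\maketitle

\begin{abstract}
Two programs in mini-\textsc{gringo} with counting are strongly equivalent
if their first-order translations are interderivable in a suitable logic.
The converse is known for logics that have rules with infinitely many
premises. We prove it for a logic in which all derivations are finite. This
logic extends the system $\HTC$ of Fandinno and Lifschitz by a numbering of
precomputed terms and by induction along well-founded relations definable
from built-in symbols. As in $\HTC$, all true sentences about built-in
symbols are axioms. Given the numbering, ordinary induction is enough for
programs in which every aggregate with an upper bound is confined to a finite
range by comparisons, and in particular for aggregate-free programs. It is
not enough in general: a six-rule program shows that $\HTC$ is incomplete,
with or without the numbering. Strong equivalence is $\Pi^1_1$-hard, and
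completeness is lost if the heights of the well-founded relations are bounded
by a computable ordinal.
\end{abstract}

\section{Introduction}

Strong equivalence \cite{lpv01} is the relation that allows an answer set
programmer to replace one group of rules by another without looking at the
rest of the program. Lifschitz \cite{lif22} studied it for the language
\textsc{mgc}, or mini-\textsc{gringo} with counting. He defined a
translation~$\tau^*$ from programs to first-order sentences, and proved that
$\Pi_1$ and $\Pi_2$ are strongly equivalent whenever
\begin{equation}\label{eq}
\tau^*\Pi_1\lrar\tau^*\Pi_2
\end{equation}
is provable in the deductive system $\HTA+\Defs$. This condition is only
sufficient; the necessary and sufficient condition given in the same paper
uses infinitary formulas. Fandinno and Lifschitz \cite{fl25} replaced
$\HTA+\Defs$ by a stronger system~$\HTC$. They showed that a version
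of~$\HTC$ with $\omega$-rules, in which derivations are infinite trees, is
complete for strong equivalence. The completeness of~$\HTC$ itself was left
open.

In this paper we show that $\HTC$ is incomplete, and that it can be made
complete without giving up finite derivations. To see what is missing from it,
compare the constraint
\begin{equation}\label{lnp}
\ar s(X)\land\co\{Y: s(Y)\land 0\leq Y\land Y<X+0\}\leq 0
\end{equation}
with the constraint
\begin{equation}\label{nos}
\ar s(X).
\end{equation}
The former requires every element of~$s$ to be an integer that exceeds some
nonnegative element of~$s$. By the least number principle, the two are
strongly equivalent. If the comparisons in~(\ref{lnp}) are replaced by a
polynomial equation, then the same strong equivalence claim expresses that
some other relation is well-founded, and ordinary induction may be too weak
to justify it.

Our main theorem says that there is essentially no other obstacle. Once
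$\HTC$ is given a numbering of precomputed terms and a schema of well-founded
induction, formula~(\ref{eq}) is provable \emph{if and only if} the programs
are strongly equivalent. With the numbering but without the new schema, the
same is true for a class of programs that includes all programs without
aggregates of the form $\co\{E\}\leq t$. Neither addition can be dropped from
the main theorem. Like the axiom sets of $\HTA$ and~$\HTC$, ours is
undecidable; we show that no hyperarithmetical set of axioms could replace it.

Sections~\ref{sec:programs} and~\ref{sec:formulas} review the background.
The new systems are defined in Section~\ref{sec:systems}. Five theorems about
them are stated in Section~\ref{sec:properties} and proved in
Section~\ref{sec:proofs}.

\section{Review: programs with counting}\label{sec:programs}

We follow \cite{lif22}.\footnote{The version of the language in \cite{fl25}
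has also the absolute value symbol. This makes no difference to our proofs.}
\emph{Precomputed terms} are the numerals~$\num n$, countably many symbolic
constants, and the symbols \emph{inf}, \emph{sup}. They are totally ordered,
with endpoints \emph{inf} and \emph{sup}, so that numerals form an interval
ordered like the integers. Apart from that, the order is arbitrary. We often
identify $\num n$ with~$n$. Terms are built from precomputed terms and
variables by the operations $+$, $-$, $\times$, $/$, $\backslash$ and the
interval symbol. A ground term has a finite set of values. An operation
applied to a non-numeral produces no value.

A \emph{literal} is an atom $p(\bt)$ preceded by at most two occurrences of
\emph{not}. A \emph{comparison} joins two terms by one of
$=,\neq,<,>,\leq,\geq$. \emph{Aggregate atoms} have the forms
$$\co\{\X:\LL\}\geq t,\qquad\co\{\X:\LL\}\leq t,$$
where $\LL$ is a conjunction of literals and comparisons, $\X$ is a tuple of
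distinct variables occurring in~$\LL$, and $t$ contains no intervals. The
body of a rule is a conjunction of literals, comparisons and aggregate atoms.
Its head is $p(\bt)$, $\{p(\bt)\}$, or empty. A variable is \emph{global} in
a rule if it has an occurrence outside the expressions $\X:\LL$. Members
of~$\X$ are not allowed to be global. Given an aggregate atom in a rule, we
write~$\V$ for the global variables of~$\LL$, and~$\W$ for the variables
of~$\LL$ that belong neither to~$\X$ nor to~$\V$. A \emph{program} is a finite
set of rules.

The meaning of a program~$\Pi$ is given by an infinitary propositional
formula~$\tau\Pi$. It is formed by substituting precomputed terms for global
variables in all possible ways and reading the resulting rules as
implications. For a finite set~$\Delta$ of tuples of precomputed terms,
let~$A_\Delta$ say that for each value of~$\X$ in~$\Delta$ the
condition~$\LL$ holds for some value of~$\W$. If $t$ has the value~$c$, then
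$\co\{\X:\LL\}\geq t$ becomes $\bigvee_{|\Delta|\geq c}A_\Delta$, and
$\co\{\X:\LL\}\leq t$ becomes $\bigwedge_{|\Delta|>c}\neg A_\Delta$. If $t$
has no value, then both become~$\bot$.

Programs $\Pi_1$, $\Pi_2$ are \emph{strongly equivalent} if $\tau\Pi_1$ and
$\tau\Pi_2$ have the same stable models after adding any set of infinitary
formulas. By \cite[Theorem~3]{har17}, this holds iff $\tau\Pi_1$ and
$\tau\Pi_2$ are satisfied, in the logic of here-and-there, by the same
\emph{HT-interpretations}: pairs $\pair HT$ of sets of precomputed atoms with
$H\subseteq T$. If $\pair HT$ satisfies a formula then $T$ satisfies it
classically. For formulas representing constraints the converse holds too.

\section{Review: formulas and deductive systems}\label{sec:formulas}

The signature $\sigma_0$ has the sort \emph{general} and its subsort
\emph{integer}; the letters $K$, $N$ stand for integer variables. It consists
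of the predicate constants~$p/n$ and the \emph{built-in} symbols: precomputed
terms, the integer operations $+,-,\times$, and comparison symbols. In the
\emph{standard interpretation} of built-in symbols, the two sorts range over
precomputed terms and over numerals, and every symbol has its intended
meaning. For every tuple~$\bt$ of program terms there is a formula
$\val_\bt(\Z)$, containing built-in symbols only, which expresses in the
standard interpretation that~$\Z$ is a tuple of values of~$\bt$ \cite{lls19}.

The translation $\tau^B$ turns the atom $p(\bt)$ into
$\exists\Z(\val_\bt(\Z)\land p(\Z))$. For other literals, $p(\Z)$ is preceded
by one or two negations. Comparisons are treated like atoms, and conjunctions
are translated term by term. The aggregate atom $\co\{\X:\LL\}\geq t$ is
translated as
\begin{equation}\label{agg}
\exists C\bigl(\val_t(C)\land\atl^{\X;\V}_F(\V,C)\bigr),
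\quad\hbox{where $F$ is }\exists\W\,\tau^B\LL,
\end{equation}
and $\co\{\X:\LL\}\leq t$ is translated in the same way with
$\atm^{\X;\V}_F$. Let~$B$ be the translation of the body of a rule. Depending
on the form of the head, $\tau^*$ turns the rule into the universal closure of
$$B\land\val_\bt(\Z)\to p(\Z),\qquad
B\land\val_\bt(\Z)\to p(\Z)\lor\neg p(\Z),\qquad\hbox{or}\qquad B\to\bot.$$
The conjunction of these sentences over all rules of~$\Pi$ is $\tau^*\Pi$.

The signature $\sigma_2$ of $\HTC$ \cite[Section~3]{fl25} adds to $\sigma_0$
the \emph{counting symbols} $\atl^{\X;\V}_F$, $\atm^{\X;\V}_F$,
$\st^{\X;\V}_F$ for all formulas~$F$ over~$\sigma_0$ with free variables
among $\X,\V$. We omit their indices from now on. The logic of~$\HTC$ is
intuitionistic logic with equality, extended by the schemas
$$F\lor(F\to G)\lor\neg G\qquad\hbox{and}\qquad\exists X(F\to\forall X F).$$
Its nonlogical axioms are the set~$\Std$ of all sentences in built-in symbols
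that are true in the standard interpretation, and the universal closures of
the following formulas: the induction axioms
\begin{equation}\label{ind}
F(0)\land\forall N(N\geq0\land F(N)\to F(N+1))\to\forall N(N\geq0\to F(N)),
\end{equation}
the group $D_0$,
$$\begin{array}{c}
N\leq0\to\st(\X,\V,N),\qquad \st(\X,\V,1)\lrar F,\\[2pt]
N>0\to\bigl(\st(\X,\V,N+1)\lrar F\land\exists\Y(\X<\Y\land\st(\Y,\V,N))\bigr),
\end{array}$$
where tuples are compared lexicographically, and the group $D_1$,
$$\begin{array}{c}
\atl(\V,C)\lrar\exists\X N(\st(\X,\V,N)\land N\geq C),\\[2pt]
\atm(\V,C)\lrar\forall\X N(\st(\X,\V,N)\to N\leq C).
\end{array}$$

The axioms $\Defs$ of \cite{lif22} define $\atl(\V,r)$ and $\atm(\V,r)$,
separately for each precomputed term~$r$, by the usual first-order counting
formulas. They are provable in~$\HTC$, and so are all theorems of
$\HTA+\Defs$ \cite[Theorem~2 and Section~5]{fl25}. The grounding
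operator~$\mathit{gr}$ expands quantifiers into infinite conjunctions and
disjunctions and evaluates built-in symbols. By \cite[Theorem~1]{lif22},
$\mathit{gr}(\tau^*\Pi)$ is equivalent to~$\tau\Pi$ in the infinitary logic of
here-and-there under the assumptions $\mathit{gr}(\Defs)$.

\section{Extending the deductive system}\label{sec:systems}

A \emph{numbering} is a bijection from precomputed terms onto nonnegative
numerals. Choose any numbering, and add to~$\sigma_2$ a built-in function
constant~$\idx$ that denotes it in the standard interpretation. A formula is
\emph{static} if all its nonlogical symbols are built-in, $\idx$ included.
The system~$\HTN$ is defined as~$\HTC$, except that its logical postulates and
schema~(\ref{ind}) apply to all formulas of the larger signature, and $\Std$
consists of all true static sentences. Programs and the translation~$\tau^*$
are unchanged.

The system $\HTW$ is obtained from $\HTN$ by adding the universal closures of
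the formulas
\begin{equation}\label{wi}
\forall N\bigl(\forall K(R(K,N)\to F(K))\to F(N)\bigr)\to\forall N\,F(N).
\end{equation}
Here $F$ is arbitrary, and $R(K,N)$ is a static formula without other free
variables that is \emph{well-founded}: there is no infinite sequence of
integers $n_0,n_1,\dots$ such that all sentences $R(n_{i+1},n_i)$ are true.
Like membership in~$\Std$, this side condition refers neither to programs nor
to their predicates. No inference rules are added, so that derivations remain
finite.

For an ordinal~$\alpha$, the subsystem $\HTW_\alpha$ allows~(\ref{wi}) only
if $R$ has \emph{height at most~$\alpha$}, that is, if some function~$\rho$
from integers to ordinals less than~$\alpha$ satisfies $\rho(k)<\rho(n)$
whenever $R(k,n)$ is true.

\section{Properties of the extended systems}\label{sec:properties}

Unless stated otherwise, the theorems hold for every choice of the order on
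precomputed terms and of the numbering.

\begin{theorem}\label{thm1}
Programs $\Pi_1$, $\Pi_2$ are strongly equivalent iff
$\tau^*\Pi_1\lrar\tau^*\Pi_2$ is provable in~$\HTW$.
\end{theorem}

As an example, let $P(Y,X,\W)$ be a polynomial with integer coefficients,
written so that each of its variables is in the scope of an operation.
Consider the constraint
\begin{equation}\label{cp}
\ar s(X)\land\co\{Y:s(Y)\land P(Y,X,\W)=0\}\leq0.
\end{equation}
Let $R_P(K,N)$ say that the equation $P(K,N,\W)=0$ has an integer solution.
Using $\Defs$, the translation of~(\ref{cp}) can be rewritten as
$$\forall X\neg\bigl(s(X)\land\neg\exists KN(X=N\land s(K)\land R_P(K,N))\bigr).$$
This sentence implies the antecedent of~(\ref{wi}) with $R_P$ as~$R$ and
$\neg s(N)$ as~$F(N)$. If $R_P$ is well-founded, we obtain
$\forall N\neg s(N)$, and then $\forall X\neg s(X)$. The converse implication
is immediate. Thus~(\ref{cp}) is in this case strongly equivalent
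to~(\ref{nos}).

For many programs, schema~(\ref{wi}) is not needed. A program is
\emph{confined} if each of its aggregate atoms of the form
$\co\{\X:\LL\}\leq t$ has the following property: for any values of the global
variables~$\V$, only finitely many values of $\X,\W$ satisfy all comparisons
in~$\LL$. For instance, the atom $\co\{X:p(X,Y)\land X=1..Z\}\leq Y$ with
global $Y$, $Z$ has this property. There are no restrictions on atoms with a
lower bound, on arithmetic, or on recursion.

\begin{theorem}\label{thm2}
Let $\Pi_1$ be a confined program, and let $\Pi_2$ be any program. Then
$\Pi_1\cup\Pi_2$ is strongly equivalent to~$\Pi_1$ iff
$\tau^*\Pi_1\to\tau^*\Pi_2$ is provable in~$\HTN$. In particular, two confined
programs are strongly equivalent iff their translations are equivalent
in~$\HTN$.
\end{theorem}

One unconfined aggregate is enough to make this conclusion fail. Write
$\pair XY$ for the term $((X+Y)\times(X+Y+1))/2+X+1$. It defines a bijection
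between pairs of nonnegative integers and positive integers, so that
nonnegative integers can be viewed as binary trees. Let~$\Pi_K$ be the program
$$\begin{array}{rcl}
e(0,Y)&\ar&Y+0\geq0,\\
e(X,\pair YZ)&\ar&e(X,Y)\land e(0,Z),\\
e(X,\pair ZY)&\ar&e(X,Y)\land e(0,Z),\\
e(\pair{X_1}{X_2},\pair{Y_1}{Y_2})&\ar&e(X_1,Y_1)\land e(X_2,Y_2),\\
&\ar&s(X)\land s(Y)\land X<Y\land e(X,Y),\\
&\ar&s(X)\land\co\{Y:s(Y)\land Y>X\times X\}\leq0.
\end{array}$$

\begin{theorem}\label{thm3}
The program $\Pi_K$ is strongly equivalent to the result of adding
constraint~(\ref{nos}) to it. The translations of these two programs are not
equivalent in~$\HTN$, and consequently not in~$\HTC$.
\end{theorem}

The next theorem shows that no bounded amount of transfinite induction closes
the gap. We assume a fixed effective encoding of syntactic objects.

\begin{theorem}\label{thm4}
(a) Strong equivalence is $\Pi^1_1$-hard, even if one program is a single
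constraint of the form~(\ref{cp}) and the other is~(\ref{nos}). If the order
on precomputed terms is computable, then strong equivalence is
$\Pi^1_1$-complete.

(b) For every computable ordinal~$\alpha$ there is a constraint of the
form~(\ref{cp}) that is strongly equivalent to~(\ref{nos}), although their
translations are not equivalent in $\HTW_\alpha$ for any order and any
numbering.
\end{theorem}

By~(a), a system with a $\Sigma^1_1$ set of theorems cannot be both sound and
complete for strong equivalence. This applies to every system with finitary
decidable rules and a hyperarithmetical set of axioms. In this sense, a side
condition as complex as well-foundedness is unavoidable.

Finally, the numbering cannot be removed from Theorems~\ref{thm1}
and~\ref{thm2}.

\begin{theorem}\label{thm5}
For some order on precomputed terms, there are strongly equivalent programs
without aggregates whose translations are not equivalent in~$\HTC$, even if
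all axioms~(\ref{wi}) that do not contain~$\idx$ are added.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We use the familiar reduction of here-and-there to classical logic
\cite{ptw01,lin02,fl25}. Replace every predicate constant~$p$ that is not
built-in by two copies, $p^h$ and~$p^t$. Formulas of the resulting signature
will be called \emph{classical}. A \emph{structure} is an interpretation of
this signature in which $p^h\subseteq p^t$ for all~$p$. It is \emph{standard}
if its domains and built-in symbols are as in the standard interpretation.

For a formula $F$ of $\HTN$, the formula $F^t$ is obtained by replacing
each~$p$ by~$p^t$. The formula~$F^h$ is defined recursively: $p$ is replaced
by~$p^h$ in atomic formulas, the translation commutes with
$\bot,\land,\lor,\forall,\exists$, and
$$(F\to G)^h\quad\hbox{is}\quad(F^h\to G^h)\land(F^t\to G^t).$$
In every structure, $F^h$ implies~$F^t$; both are equivalent to~$F$ if $F$ is
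static; and $(F\lrar G)^h$ is equivalent to
$(F^h\lrar G^h)\land(F^t\lrar G^t)$. A structure is a \emph{model} of a
sentence~$F$ if $F^h$ is true in it. A model of a deductive system is a model
of its nonlogical axioms.

The first lemma is the soundness and completeness theorem for the many-sorted
logic of here-and-there \cite{fl23}, written in this notation. The instances
of excluded middle for built-in symbols that it requires belong to~$\Std$.

\begin{lemma}\label{l:compl}
Let $\Gamma$ be a set of sentences that includes~$\Std$. A sentence~$F$ is
derivable from~$\Gamma$ in the logic of~$\HTN$ iff every model of~$\Gamma$ is
a model of~$F$.
\end{lemma}

\begin{lemma}\label{l:std}
For every HT-interpretation $\pair HT$ there is a unique standard model
of~$\HTN$ in which the symbols $(p/n)^h$ are interpreted according to~$H$, and
the symbols $(p/n)^t$ according to~$T$. It is a model of~$\HTW$. It is a model
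of~$\tau^*\Pi$ iff $\pair HT$ satisfies~$\tau\Pi$.
\end{lemma}

\begin{proof}
The translations of $D_0$ define $\st^h$ and $\st^t$ by recursion on the last
argument, and the translations of~$D_1$ define the other counting symbols
explicitly. The required inclusions hold because $F^h$ implies~$F^t$. The
translations of~(\ref{ind}) and~(\ref{wi}) follow from the same induction
principles for $F^h$ and~$F^t$, which hold in every standard structure.

This structure is a model of $\Defs$, since $\Defs$ is provable in~$\HTC$.
By induction on a sentence~$F$, a standard structure is a model of~$F$ iff the
corresponding pair of sets of ground atoms satisfies~$\mathit{gr}(F)$. The
last assertion follows now from \cite[Theorem~1]{lif22}.
\end{proof}

The induction axioms of our systems mention only formulas of here-and-there.
The next lemma shows that they give induction for all classical formulas.

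\begin{lemma}\label{l:ind}
Every model of $\HTN$ satisfies~(\ref{ind}) with any classical formula,
possibly with parameters, in place of~$F$. The same is true for models
of~$\HTW$ and schema~(\ref{wi}).
\end{lemma}

\begin{proof}
Let $G$ be a classical formula, written using $\neg,\land,\forall$ only.

\emph{Case 1:} $p^h=p^t$ for all $p$. Let $F$ be $G$ with the superscripts
erased. Both $F^h$ and~$F^t$ are equivalent to~$G$, so that the translation of
the axiom for~$F$ is equivalent to the induction principle for~$G$.

\emph{Case 2:} some tuple belongs to $q^t\setminus q^h$ for some~$q$. Let~$A$
be the atom $q(\Y)$, where $\Y$ are fresh variables, and assign that tuple
to~$\Y$. Then $A^h$ is false and $A^t$ is true. Form~$G^\circ$ from~$G$ by
replacing each $p^h(\bt)$ by~$p(\bt)$, each $p^t(\bt)$ by~$\neg\neg p(\bt)$,
and each negation $\neg E$ present in~$G$ by $E^\circ\to A$. For any~$E$, the
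formula $(E\to A)^h$ is equivalent to~$\neg E^h$. It follows by induction that
$(G^\circ)^h$ is equivalent to~$G$. Let $F$ be $G^\circ\lor A$. Then $F^h$ is
equivalent to~$G$, and $F^t$ is true for all values of the other variables.
So in the translation of the axiom for~$F$, every implication with the
consequent~$F^t$ is true, and that translation is equivalent to the induction
principle for~$G$.
\end{proof}

Let $M$ be a model of~$\HTN$. Since $M$ satisfies $\Std$, every static
sentence that is true in the standard interpretation is true in~$M$. We refer
to this fact as \emph{transfer}. ``Definable'' will mean definable in~$M$ by a
classical formula with parameters.

Write $X\sq Y$ for $\idx(X)\leq\idx(Y)$; the expression $\X\sq Y$ says this
about every member of~$\X$. In the standard interpretation, $\sq$ is an order
of type~$\omega$. For each~$k$, fix a computable injection~$\pi$ from
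$k$-tuples of nonnegative integers to nonnegative integers. The \emph{code} of
a finite set~$\Delta$ of $k$-tuples of precomputed terms is the precomputed
term with the number $\sum_{\x\in\Delta}2^{\pi(\idx(\x))}$. Computable
relations are definable from addition and multiplication. Hence being a code,
membership in a coded set, and the cardinality of a coded set are expressed by
static formulas. We use the same formulas in~$M$. A set of tuples is
\emph{$M$-finite} if it has a code in~$M$; its cardinality $|\Delta|$ is then
a nonnegative, possibly nonstandard, integer of~$M$. By transfer, the set of
$k$-tuples $\x\sq a$ is $M$-finite for every~$a$.

\begin{lemma}\label{l:fin}
In any model $M$ of $\HTN$,
\begin{itemize}
\item[(a)] every nonempty definable set of elements has a $\sq$-least element;
\item[(b)] the image of an $M$-finite set under a definable partial function
is $M$-finite;
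\item[(c)] if $\Delta$ is $M$-finite, $G$ is definable, and for every
$\x\in\Delta$ there is~$\y$ with $G(\x,\y)$, then there is~$b$ such that for
every $\x\in\Delta$ there is $\y\sq b$ with $G(\x,\y)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma~\ref{l:ind}. For~(a), if a definable set has no least element
then, by induction on~$n$, it has no element~$x$ with $\idx(x)<n$. Parts~(b)
and~(c) are proved by induction on the cardinality of the set. By transfer, a
set of cardinality~$0$ is empty, and a set of cardinality $n+1$ is obtained
from a set of cardinality~$n$ by adding one tuple. In~(b), the image then
gains at most one tuple, so that it remains $M$-finite by transfer. In~(c), we
increase~$b$ to cover one more witness.
\end{proof}

\begin{lemma}\label{l:wf}
A classical sentence that is false in all standard structures is false in all
models of~$\HTW$.
\end{lemma}

\begin{proof}
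Let $G$ be such a sentence. Conjoin with it the inclusions $p^h\subseteq p^t$
for all~$p$ that it mentions. Then $G$ is false in every expansion of the
standard interpretation. Put~$G$ in prenex form, introduce Skolem functions,
and replace the predicates that are not built-in by their characteristic
functions. Then replace each argument~$u$ of a new function symbol by a
universally quantified variable~$Y$ under the hypothesis $Y=u$. The result is
a sentence $\forall\X\,\theta$ with quantifier-free~$\theta$, in which the only
symbols that are not built-in are function symbols $g_1,\dots,g_m$, applied to
variables only. No choice of functions $g_1,\dots,g_m$ satisfies it in the
standard interpretation. (All arguments and values are understood to be of the
appropriate sorts.)

An \emph{approximation} is a tuple $(a,\gamma_1,\dots,\gamma_m)$ such that
each~$\gamma_i$ is a function defined exactly on the argument tuples
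$\x\sq a$ of~$g_i$, and $\theta$ holds for all $\X\sq a$ when each~$g_i$ is
read as~$\gamma_i$. Represent an approximation by the integer that $\pi$
assigns to the numbers of~$a$ and of the codes of the graphs
of~$\gamma_1,\dots,\gamma_m$. Let $R(K,N)$ be the static formula saying that
$N$ represents an approximation $(a,\gamma_1,\dots,\gamma_m)$, and $K$
represents an approximation $(a',\gamma'_1,\dots,\gamma'_m)$ such that
$\idx(a)<\idx(a')$ and each $\gamma'_i$ extends~$\gamma_i$.

This formula is well-founded. Indeed, along an infinite sequence with
$R(n_{i+1},n_i)$ for all~$i$, the numbers $\idx(a)$ would grow without bound.
The unions of the approximating functions would then be total, and they would
satisfy $\forall\X\,\theta$.

Assume that $G$ is true in a model $M$ of~$\HTW$. By Lemma~\ref{l:fin}(a),
Skolem functions can be defined in~$M$ by choosing least witnesses. So some
definable functions $g_1,\dots,g_m$ satisfy $\forall\X\,\theta$ in~$M$. By
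Lemma~\ref{l:fin}(b), for every element~$a$ their restrictions to tuples
$\x\sq a$ have $M$-finite graphs. Together with~$a$, they form an
approximation in the sense of~$M$. Let~$S$ be the set of integers of~$M$ that
represent these approximations. It is definable and nonempty. Since $\sq$ has
no greatest element, for every $n\in S$ there is $k\in S$ with $R(k,n)$. Hence
the formula $N\notin S$ satisfies the antecedent of~(\ref{wi}) but not the
consequent. This contradicts Lemma~\ref{l:ind}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
If (\ref{eq}) is provable in $\HTW$ then, by Lemmas~\ref{l:compl}
and~\ref{l:std}, the formulas $\tau\Pi_1$ and $\tau\Pi_2$ are satisfied by the
same HT-interpretations.

Conversely, assume that the programs are strongly equivalent. Let~$D$ be the
conjunction of the finitely many axioms in $D_0\cup D_1$ whose indices
$\X,\V,F$ occur in~(\ref{eq}). The sentence
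$$D^h\land\neg(\tau^*\Pi_1\lrar\tau^*\Pi_2)^h$$
is false in all standard structures. Otherwise, by reinterpreting the counting
symbols with other indices, we would get a standard model of~$\HTN$ that is
not a model of~(\ref{eq}). This is impossible by Lemma~\ref{l:std}, applied to
the corresponding pair $\pair HT$ and to $\pair TT$. By Lemma~\ref{l:wf}, the
displayed sentence is false in all models of~$\HTW$. Since $D^h$ is true in
them, they are models of~(\ref{eq}). It remains to apply Lemma~\ref{l:compl}.
\end{proof}

For Theorem~\ref{thm2} we need to know what the counting symbols mean in
nonstandard models.

\begin{lemma}\label{l:count}
Let $M$ be a model of $\HTN$. Fix indices $\X,\V,F$ and values~$\vv$ of~$\V$.
For $w\in\{h,t\}$, call an $M$-finite set \emph{$w$-good} if $F^w(\x,\vv)$
holds for all its members~$\x$. Then
\begin{itemize}
\item[(a)] for $n>0$, $\st^w(\x,\vv,n)$ holds iff $\x$ is the
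lexicographically least member of a $w$-good set of cardinality~$n$;
\item[(b)] $\atl^w(\vv,c)$ holds iff $|\Delta|\geq c$ for some $w$-good
set~$\Delta$;
\item[(c)] $\atm^w(\vv,c)$ holds iff $|\Delta|\leq c$ for every $t$-good
set~$\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
The translations of $D_0$ say that, for each~$w$, the predicate $\st^w$
satisfies the recursion~$D_0$ with $F^w$ in place of~$F$. The condition
in~(a) satisfies the same recursion. Indeed, by transfer, sets of
cardinality~$1$ are singletons, and for $n>0$ the sets of cardinality $n+1$
with the least member~$\x$ are exactly the results of adding~$\x$ to a set of
cardinality~$n$ whose least member is greater than~$\x$. So (a) follows by
Lemma~\ref{l:ind}.

Consequently, the integers~$n$ satisfying $\exists\X\,\st^w(\X,\vv,n)$ are the
negative integers and the cardinalities of $w$-good sets, which include~$0$.
Now (b) follows from the first axiom in~$D_1$. For~(c), note that both
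translations of the right-hand side of the second axiom are equivalent to
$\forall\X N(\st^t(\X,\V,N)\to N\leq C)$.
\end{proof}

A classical formula is \emph{bounded} if it is built from static formulas and
atoms $(p/n)^w(\Y)$, where $\Y$ are variables, by connectives and by
quantifiers $\forall X\sq Y$, $\exists X\sq Y$, where $Y$ is a variable
different from~$X$. Quantifiers within the static formulas are not restricted.
Bounded formulas are \emph{local}: in a model of~$\HTN$, if the values of all
free variables are $\sq a$, then the truth value depends only on the
restrictions of the predicates $(p/n)^w$ to tuples~$\sq a$. This is clear by
induction on the formula.

\begin{lemma}\label{l:compact}
Let $\beta(\Z,\X)$ be bounded. If the sentence $\exists\Z\forall\X\,\beta$ is
false in all standard models of~$\HTN$, then it is false in all models
of~$\HTN$.
\end{lemma}

\begin{proof}
By adding variables to~$\X$, we can include in~$\beta$ the conditions
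$p^h\subseteq p^t$ for the symbols $p$ that it mentions. Let $P_1,\dots,P_m$
be the predicates in~$\beta$ that are not built-in. In view of
Lemma~\ref{l:std}, the sentence is now false in the standard interpretation
for all choices of $P_1,\dots,P_m$.

Fix a tuple~$\z$ of precomputed terms. By locality, each $\beta(\z,\x)$ is
equivalent to a finite propositional combination of ground atoms. The set of
these formulas for all~$\x$ is unsatisfiable, and by compactness so is a
finite subset. Let $\beta'$ be the static formula obtained from~$\beta$ by
replacing each atom $P_i(\Y)$ by $\Y\in\Delta_i$. We have shown that the
static sentence
$$\forall\Z\,\exists A\,\bigl(\Z\sq A\land
\forall\Delta_1\cdots\Delta_m\,\exists\X\sq A\;\neg\beta'\bigr),$$
in which the $\Delta_i$ range over codes, is true. By transfer, it holds in
every model~$M$ of~$\HTN$.

Given a tuple~$\z$ in~$M$, take the element~$a$ provided by this sentence. By
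Lemma~\ref{l:fin}(b), the restriction of each~$P_i$ to tuples $\sq a$ has a
code~$\Delta_i$. For these codes, some $\x\sq a$ falsifies~$\beta'$. By
locality, $\beta(\z,\x)$ is false as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The ``if'' part follows from Theorem~\ref{thm1}. For the converse, call a
classical formula \emph{existential} if it is equivalent in all models
of~$\HTN$ to one formula $\exists\Y\beta$ with bounded~$\beta$. Call it
\emph{universal} if its negation is existential. Both classes are closed under
$\land$ and~$\lor$. The first is closed under~$\exists$, and the second
under~$\forall$.

Say that a static formula~$E$ is \emph{finite in~$\X$} if, in the standard
interpretation, it is satisfied by finitely many values of~$\X$ whenever the
values of its other free variables are fixed. For such~$E$,
\begin{equation}\label{clos}
\begin{array}{l}
\hbox{if $G$ is existential then so is $\forall\X(E\to G)$;}\\
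\hbox{if $G$ is universal then so is $\exists\X(E\land G)$.}
\end{array}
\end{equation}
Indeed, by transfer, the set of tuples satisfying~$E$ in a model~$M$ is
$M$-finite and has a $\sq$-bound. So, by Lemma~\ref{l:fin}(c),
$\forall\X(E\to\exists\Y\beta)$ is equivalent to
$$\exists AB\bigl(\forall\X(E\to\X\sq A)\land
\forall\X\sq A\,(E\to\exists\Y\sq B\;\beta)\bigr),$$
where the first conjunctive term is static. The second claim is dual.

Now we classify the parts of a rule body. Let $w\in\{h,t\}$.

\emph{Literals and comparisons.} The formula $\val_\bt(\Z)$ is finite in~$\Z$.
By~(\ref{clos}), for any conjunction~$\LL$ of literals and comparisons,
$(\tau^B\LL)^w$ is both existential and universal.

\emph{Arbitrary aggregates.} For $F$ as in~(\ref{agg}), the formula $F^w$ is
existential. The formula ``$\Delta$ is a code and $\X\in\Delta$'' is finite
in~$\X$, so that ``$\Delta$ is $w$-good'' is existential too. By
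Lemma~\ref{l:count}, $\atl^w(\V,C)$ is existential and $\atm^w(\V,C)$ is
universal. Since $\val_t(C)$ is finite in~$C$, the same is true of the
translations of the corresponding aggregate atoms.

\emph{Upper bounds in a confined program.} Let $E$ be the conjunction of the
translations of the comparisons in~$\LL$. It is static and finite in~$\X,\W$,
and it is a conjunctive part of~$\tau^B\LL$. By~(\ref{clos}), $F^t$ is
universal. Let $E_1$ say that $\Delta$ is a code of a set all of whose members
satisfy $\exists\W E$. This formula is finite in~$\Delta$, and it holds for
all $t$-good sets. By Lemma~\ref{l:count}(c), $\atm^w(\V,C)$ is equivalent to
$$\forall\Delta\bigl(E_1\to|\Delta|\leq C\lor
\exists\X(\X\in\Delta\land\neg F^t)\bigr),$$
which is existential by~(\ref{clos}).

The $h$-translation of the sentence representing a rule is the universal
closure of a formula $(B^h\to Q^h)\land(B^t\to Q^t)$, where $B$ and $Q$ are
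the antecedent and the consequent of that sentence. The formulas $Q^h$, $Q^t$
are bounded. For the rules of~$\Pi_1$, the formulas $B^h$, $B^t$ are
existential, so that $(\tau^*\Pi_1)^h$ is universal. For the rules of~$\Pi_2$,
they are conjunctions of existential and universal formulas. It follows that
\begin{equation}\label{cex}
(\tau^*\Pi_1)^h\land\neg(\tau^*\Pi_2)^h
\end{equation}
is equivalent in all models of~$\HTN$ to a sentence
$\exists\Z\forall\X\,\beta$ with bounded~$\beta$.

If $\Pi_1\cup\Pi_2$ is strongly equivalent to~$\Pi_1$, then (\ref{cex}) is
false in all standard models of~$\HTN$ by Lemma~\ref{l:std}, and in all its
models by Lemma~\ref{l:compact}. By Lemma~\ref{l:compl}, $\tau^*\Pi_2$ is
derivable from $\tau^*\Pi_1$ in~$\HTN$. The last assertion of the theorem is
obtained by applying this in both directions.
\end{proof}

The next proof uses a classical result about the subsystem $\mathrm{ACA}_0$ of
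second-order arithmetic. \emph{If $\mathrm{ACA}_0$ together with a true
$\Sigma^1_1$ sentence proves that a primitive recursive linear order is a
well-order, then the type of that order is less than~$\varepsilon_0$.} This is
Gentzen's bound, combined with Kreisel's theorem that true $\Sigma^1_1$
sentences do not change the proof-theoretic ordinal; see \cite{poh09,wal21}.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $\emb$ be the least relation~$e$ satisfying the first four rules
of~$\Pi_K$. It is the embeddability relation on binary trees. Assume that
$\pair HT$ satisfies~$\tau\Pi_K$. Then the extent of~$e$ in~$T$
includes~$\emb$. By the last rule, the extent of~$s$ in~$T$ consists of
integers, and if it is nonempty then it contains an infinite increasing
sequence of nonnegative integers. By Kruskal's theorem \cite{kru60}, such a
sequence has members $x<y$ with $x\emb y$, contrary to the fifth rule. So the
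extent of~$s$ is empty. This proves strong equivalence.

Assign \emph{notations} to ordinals less than~$\varepsilon_0$ as follows. The
notation of~$0$ is~$0$. If $\omega^\alpha$ is the first summand in the Cantor
normal form of an ordinal and $\beta$ is the sum of the others, then the
notation of that ordinal is $\pair ab$, where $a$, $b$ are the notations
of~$\alpha$,~$\beta$. The induced order~$\prec$ on notations is primitive
recursive and has type~$\varepsilon_0$. The ordinal $\omega^\alpha+\beta$ is
at least~$\alpha$, at least~$\beta$, and monotone in both. By induction on the
definition of~$\emb$, it follows that
\begin{equation}\label{mono}
\hbox{for all notations $x$, $y$, if $x\emb y$ then $x\preceq y$.}
\end{equation}

Represent each precomputed term by its number, and let~$O$ be a set of natural
numbers that encodes the standard interpretation in this representation.
Extend $\mathrm{ACA}_0$ by a set constant for~$O$ and by all true arithmetical
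sentences about~$O$. This theory does not prove that $\prec$ is a well-order.
Indeed, a proof would use finitely many of the added sentences, and
existentially quantifying~$O$ in their conjunction gives a true $\Sigma^1_1$
sentence. So the theory has a model~$\mathcal N$ containing a nonempty set~$J$
of notations without a $\prec$-least element.

Working in $\mathcal N$, let $S$ be the set of all $x\in J$ such that
$x\prec z$ for every $z\in J$ with $z<x$. The numerically least element of~$J$
belongs to~$S$. Given $x\in S$, let~$y$ be the numerically least element
of~$J$ with $y\prec x$. Then $y>x$, because $x\in S$. Also $y\in S$, because
$y\prec x\preceq z$ for all $z\in J$ with $z<y$. Thus $S$ has no greatest
element, and hence it is unbounded. If $x<y$ are elements of~$S$ then
$y\prec x$, so that $x\emb y$ fails; here we use the fact that~(\ref{mono}) is
a true arithmetical sentence.

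Define a structure~$M$ with $p^h=p^t$ for all~$p$. Its domains and built-in
symbols are decoded from~$O$ in~$\mathcal N$, so that $M$ satisfies~$\Std$.
The function $\idx$ maps the numbers of~$\mathcal N$ isomorphically onto the
nonnegative integers of~$M$, because this is a true arithmetical statement
about~$O$. Interpret $e$ and~$s$ by the images of $\emb$ and~$S$, and let the
other predicates~$p/n$ be empty. Let $\st$ be true for $n\leq0$, and define it
for $n>0$ by the condition in Lemma~\ref{l:count}(a). The verification in the
proof of that lemma that this condition satisfies~$D_0$ used transfer only.
Define $\atl$ and $\atm$ by~$D_1$.

Every relation definable in~$M$ is arithmetical in~$\mathcal N$ with the set
parameters $O$ and~$J$. So $M$ satisfies~(\ref{ind}) and is a model of~$\HTN$.
The translations of the first four rules of~$\Pi_K$ hold in~$M$ because they
become true arithmetical sentences about~$O$. The translations of the last two
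hold by the properties of~$S$ established above. Since $S$ is nonempty, $M$ is
not a model of the translation of~(\ref{nos}). Now apply Lemma~\ref{l:compl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
An HT-interpretation $\pair HT$ satisfies the formula representing~(\ref{cp})
iff every element of the extent of~$s$ in~$T$ is an integer~$n$ such that
$R_P(k,n)$ holds for some~$k$ in that extent. So (\ref{cp}) is strongly
equivalent to~(\ref{nos}) iff $R_P$ is well-founded. This condition does not
depend on the order or on the numbering. By the
Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat93}, there is a
computable sequence of polynomials~$P_i$ such that $R_{P_i}$ defines the $i$th
computably enumerable binary relation on nonnegative integers. The set~$I$ of
those~$i$ for which this relation is well-founded is $\Pi^1_1$-complete, and
therefore it is not~$\Sigma^1_1$ \cite[Chapter~16]{rog67}.

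(a) Hardness has just been established. If the order is computable, then the
relation ``$\pair HT$ satisfies $\tau\Pi$'' is arithmetical in $H$, $T$
and~$\Pi$, since the nesting of infinite conjunctions and disjunctions
in~$\tau\Pi$ has a fixed bound. Strong equivalence is expressed by quantifying
universally over $H$ and~$T$.

(b) Let $I_\alpha$ be the set of all~$i$ such that, for \emph{some} order and
\emph{some} numbering, the translations of~(\ref{cp}) with $P=P_i$ and
of~(\ref{nos}) are equivalent in~$\HTW_\alpha$. By Theorem~\ref{thm1},
$I_\alpha\subseteq I$. Fix a computable well-order of type~$\alpha$. Then
$i\in I_\alpha$ iff there exist
\begin{itemize}
\item an order as in Section~\ref{sec:programs} and a numbering;
\item a set $\Theta$ of static sentences that satisfies the recursive clauses
in the definition of truth for this order and numbering;
\item a derivation of the equivalence from $\Theta$, $D_0$, $D_1$, and
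formulas of the forms (\ref{ind}) and~(\ref{wi});
\item for each of the finitely many formulas~$R$ used in~(\ref{wi}), a
function~$\rho$ from integers to the fixed well-order such that $\rho(k)$
precedes $\rho(n)$ whenever $R(\num k,\num n)\in\Theta$.
\end{itemize}
Every element of the standard interpretation is named by a constant. So the
condition on~$\Theta$ is arithmetical, and it forces $\Theta=\Std$. The other
conditions are arithmetical too. Hence $I_\alpha$ is~$\Sigma^1_1$, and there
exists $i\in I\setminus I_\alpha$. The polynomial~$P_i$ gives the required
constraint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
Choose an order in which some interval $[a,b]$ consists of symbolic constants
and has the type $\omega+\omega^*$. Consider the program
$$d(X,Z-1)\ar d(Y,Z)\land a\leq X\land X<Y,\qquad\ar d(X,Z)\land Z<0.$$
If a set~$T$ satisfies the first rule and contains $d(b,n)$ for an
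integer~$n$, then it contains $d(x_k,n-k)$ for every~$k$, where $x_k$ is the
$k$th predecessor of~$b$. Then it violates the second rule. So adding the
constraint $\ar d(b,Z+0)$ gives a strongly equivalent program.

Assume that there is a derivation of the kind described in the theorem.
Let~$r$ bound the quantifier depth of the static formulas in it. Choose finite
intervals $[a,a']$ and $[b',b]$ that cover all constants from $[a,b]$
occurring in the derivation. In the standard interpretation, replace the
elements strictly between $a'$ and~$b'$ by a chain of~$2^r$ elements. The
second player wins the $r$-round Ehrenfeucht--Fra\"\i ss\'e game on this chain
and $\omega+\omega^*$ \cite[Chapter~6]{ros82}, and can copy all moves made
elsewhere. Hence the static formulas occurring in the derivation keep their
truth values for all integer values of their free variables. In particular,
the axioms from~$\Std$ used in it remain true, and the formulas~$R$ used in it
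remain well-founded.

Let $d(x,n)$ hold iff $x\in[a,b]$ and $n$ is an integer not less than the
number of elements in $[a,x)$. Interpret the other predicates~$p/n$
arbitrarily, and the counting symbols according to $D_0$ and~$D_1$. The
integers are standard, so that all axioms used in the derivation are
classically true. The translations of the two rules are true, but the
translation of the added constraint is false. This is impossible, because the
logic of~$\HTC$ is classically sound.
\end{proof}

\section{Related Work}

Theorem~\ref{thm1} turns the sufficient condition of \cite[Theorem~3]{lif22}
and \cite[Theorem~1]{fl25} into a necessary and sufficient one by enlarging
the set of axioms. The closest earlier results are the completeness theorems
with $\omega$-rules, for mini-\textsc{gringo} \cite{fl23} and for
\textsc{mgc} \cite[Section~7]{fl25}. Lifschitz \cite[Section~7]{lif21} asked
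whether induction and the schema $\exists X(F\to\forall XF)$, or similar
additions, make $\HTA$ complete for mini-\textsc{gringo}. By
Theorem~\ref{thm5}, these two additions do not suffice for some orders on
symbolic constants. By Theorem~\ref{thm2}, they suffice for every order when
the true static sentences about a numbering are added too. We do not determine
for which orders the numbering is dispensable.

Fandinno and Hansen \cite{fh25} characterize strong equivalence for programs
with both counting and summation by means of a special class of
HT-interpretations with intensional functions. Cabalar et al.\ \cite{cab26}
extend that framework to partial functions and give a sound natural deduction
system for the underlying logic. Aggregates other than counting are not
treated here.

Several of our tools come from the metamathematics of arithmetic.
Lemma~\ref{l:wf} adapts Kleene's normal form for $\Pi^1_1$ statements
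\cite{rog67} and the known use of transfinite induction for deriving true
statements of this kind; see \cite{kl68}. The replacement of negation by
implication in Lemma~\ref{l:ind} resembles Friedman's translation
\cite{fri78}. Lemma~\ref{l:fin} and closure properties~(\ref{clos}) are
counterparts of standard facts about models of Peano arithmetic \cite{kay91}.
The connection between binary trees and~$\varepsilon_0$ used for
Theorem~\ref{thm3} is due to de~Jongh and Schmidt; see the exposition by
Freund \cite{fre21}. The first level of the analytical hierarchy appears also
in the study of stable models of programs with function symbols \cite{mnr94}.
In Theorem~\ref{thm4}, minimality of models plays no part: both programs are
single constraints with one unary predicate.

\end{document}
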